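# Multi-View Pretraining Without an Eigengap: Minimax Rates and Exact Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-view pretraining builds entity coordinates from an eigenspace that several kernel matrices have in common. Weighted kernel PCA finds this eigenspace when its eigenvalues dominate the view-specific residuals. We ask whether being shared is enough, even when the eigenspace lies inside the spectrum of every view. Under Gaussian kernel noise it is, and we determine the cost. For arbitrary deterministic residuals, the eigengap is replaced by a *joint gap* $\Delta$. The minimax error for a rank-$d$ eigenspace and $S$ views then has order $d\min\{1,\,1/\Delta+S/\Delta^2\}$. For independently oriented residuals with arbitrary limiting spectra, we find the exact limiting risk at every fixed rank, a spectral method that attains it, and the sharp recovery threshold. In a four-view example, every weighted sum of the kernels gives squared overlap $0$ with the shared direction, while the optimum is $0.957$.

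## 1 Introduction

Entities in a knowledge graph are often described by several sources of side information. Each source induces a kernel matrix on the entity set, and much of the variation in that matrix is peculiar to the source. Pretraining aims to extract what the sources have in common.

Zhang, Rácz and Liu [2026] formalize this by writing the noiseless kernel of view $s$ as
$$K_s^{\rm sig}=Z\Lambda_sZ^\top+R_s,\qquad R_sZ=0 .$$
They estimate $Z$ by the leading eigenvectors of a weighted sum of the observed kernels, and they carry the error into a bound on prediction risk. Their guarantee requires a positive separation
$$\gamma(w)=\lambda_{\min}\Big(\sum_sw_s\Lambda_s\Big)-\Big\|\sum_sw_sR_s\Big\|_{\rm op}.$$

The strongest directions of an encoder need not be those that other encoders share, so separation can fail. The decomposition, however, has a second property that does not depend on signal strength: $Z$ spans an *invariant subspace* of every view. How accurately can $Z$ be recovered from this property?

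We answer the question in the worst case and in the generic case. Our contributions are as follows.

(i) For arbitrary residuals, we identify the quantity that replaces the eigengap and prove matching upper and lower bounds (Theorem 1). The residuals may have full rank and be related across views in any way, and the $\Lambda_s$ need not commute.

(ii) For independently oriented residuals, we compute the exact limiting risk over all estimators and attain it by summing nonlinear functions of the kernels (Theorem 2).

(iii) We locate the recovery threshold when no single view has a signal outlier (Theorem 3), and we solve an example in closed form.

## 2 Related Work

**Spectral aggregation.** Distributed PCA averages local projectors [Fan et al., 2019]. Baharav et al. [2025] derive optimal weights for this method and for averaging Gram matrices. Barbier and Reeves [2020], Yang, Sen and Lu [2026], Du et al. [2026] and Agterberg [2026] obtain fundamental limits for multi-view models with a low-rank signal and independent noise entries. Yang and Ma [2025] and Song et al. [2026] allow low-rank individual components, and second-order error terms also arise there. Our residuals have full rank and can cover the shared eigenvalues.

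**Common invariant subspaces.** The joint gap extends the separation of Stewart [1973] to several matrices. The operator $\sum_s(K_s-\theta_s)^2$ is used by Cerjan et al. [2023] to find approximate joint eigenvectors, and Maehara and Murota [2011] study approximate simultaneous block diagonalization. These works treat deterministic perturbations. Theorem 1 gives the optimal statistical rate, including its dependence on the number of views.

**Nonlinear spectral methods.** Transforming eigenvalues helps for a single additive spike in structured noise [Barbier et al., 2022]. Dudeja et al. [2024] build an optimal iterative algorithm for that problem from a ratio of two spectral measures. A similar ratio gives the optimal preprocessing in phase retrieval [Luo et al., 2019]. Our transform is a matrix-valued form of this ratio. Our signal is not an additive spike, and our lower bound covers all estimators.

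**Random matrix tools.** Lemma 6 rests on conditional freeness [Cébron and Gilliers, 2022], which we derive in the form needed by the conditioning method of Bolthausen [2014]. Lemma 5 is in the spirit of Lehner [1999]. Lemma 7 proves a form of the denoising formula of Bun et al. [2016]; Cipolloni et al. [2023] give finer estimates in the bulk. The coupling in Appendix A.3 adapts an idea of Collins and Male [2014].

## 3 The Gap-Free Framework

### 3.1 A shared eigenspace inside the spectrum

We observe
$$K_s=Z\Lambda_sZ^\top+R_s+\sigma_sW_s,\qquad R_sZ=0,\qquad s\in[S].\tag{3.1}$$
Here $Z\in\mathbb R^{N\times d}$ has orthonormal columns, $\Lambda_s$ and $R_s$ are symmetric, and the $\sigma_s>0$ are known. The $W_s$ are independent GOE matrices, with entry variance $1/N$ off the diagonal and $2/N$ on it. Positive semidefiniteness plays no role, since we may add multiples of the identity. Write $P=ZZ^\top$ and $P^\perp=I-P$.

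**A linear kernel example.** Take the linear Gaussian model of Zhang, Rácz and Liu with $n$ features and squared noise scale $\sigma_s\sqrt{Nn}$. Subtract the mean diagonal shift from the kernel. As $n\to\infty$ with $K_s^{\rm sig}$ fixed, the central limit theorem gives (3.1).

**Loss.** For a subspace $V\subset\mathbb R^N$ with projector $P_V$, let
$$\ell(V)=\|Z-P_VZ\|_F^2 .$$
This equals $\|\sin\Theta(V,Z)\|_F^2$ when $\dim V=d$.

### 3.2 Pretraining via joint least squares

The first estimator searches for a nearly invariant subspace. It takes a finite set $\mathcal G$ of candidates for $\Lambda=(\Lambda_s)_s$.

> **Algorithm 1.**
> 1. Minimize $\sum_k\sum_s\sigma_s^{-2}\|K_sX_k-X_k\Lambda_s'\|_F^2$ over $\Lambda'\in\mathcal G$ and finite families $X_k\in\mathbb R^{N\times d}$, subject to $\sum_kX_k^\top X_k=I_d$ and $\Pi:=\sum_kX_kX_k^\top\preceq I_N$.
> 2. Return the top $d$ eigenvectors $\widehat Z$ of $\Pi$.

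For each candidate, Step 1 is a semidefinite program in $\sum_k{\rm vec}(X_k){\rm vec}(X_k)^\top$.

### 3.3 Pretraining via spectral transforms

For $K=\sum_i\lambda_iu_iu_i^\top$ and a function $A:\mathbb R\to\mathbb R^{d\times d}$, define an operator on $\mathbb R^{N\times d}$ by
$$A[K]X=\sum_iu_iu_i^\top XA(\lambda_i).$$
When $d=1$, this is the usual matrix function $A(K)$.

> **Algorithm 2.** Given symmetric-valued transforms $A_s$ and a level $\eta>0$:
> 1. Form $L=\sum_sA_s[K_s]-(S-1)I$.
> 2. Return the span $\widehat V_\eta$ of the columns of all eigenvectors of $L$ with eigenvalue at most $\eta$.

## 4 Theoretical Results

Proofs are in Appendix A.

### 4.1 Subspace recovery for arbitrary residuals

**The joint gap.** In this subsection $Z$, $\Lambda_s$ and $R_s$ are deterministic. Define
$$\Delta(\Lambda')=\min\Big\{\sum_s\sigma_s^{-2}\|R_sX-X\Lambda'_s\|_F^2:\ Z^\top X=0,\ \|X\|_F=1\Big\}.$$
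It measures how badly the residuals fail to imitate $\Lambda'$ in all views at once.

A positive joint gap is necessary for identifiability. Suppose that $X\ne0$ attains $\Delta(\Lambda)=0$. Then $X^\top X$ commutes with every $\Lambda_s$. Hence $(Z+X)(I+X^\top X)^{-1/2}$ spans a second invariant subspace with the same signal matrices.

**Theorem 1 (Minimax rate without separation).** *There are absolute constants $c,C>0$ with the following properties.*

*(a) Suppose that $|\mathcal G|\le e^{Nd}$, that some $\Lambda^\circ\in\mathcal G$ satisfies $\sum_s\sigma_s^{-2}\|\Lambda_s^\circ-\Lambda_s\|_F^2\le d$, and that $\Delta(\Lambda')\ge\Delta>0$ for all $\Lambda'\in\mathcal G$. With probability at least $1-2e^{-N}$, Algorithm 1 satisfies*
$$\|\sin\Theta(\widehat Z,Z)\|_F^2\le Cd\Big(\frac1\Delta+\frac S{\Delta^2}\Big).$$

*(b) For all $S$, $d$, $\Delta$ and $(\sigma_s)$ there is a tuple $\Lambda$ such that, even if $\Lambda$ is known,*
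$$\liminf_{N\to\infty}\ \inf_{\widehat Z}\ \sup_{Z,R:\ \Delta(\Lambda)\ge\Delta}\mathbb E\|\sin\Theta(\widehat Z,Z)\|_F^2\ge cd\min\Big\{1,\frac1\Delta+\frac S{\Delta^2}\Big\}.$$

If $\Lambda$ is known, take $\mathcal G=\{\Lambda\}$. If it is only known to be bounded, take a grid, whose size does not depend on $N$.

**Interpretation of the two terms.** Whenever $\gamma(w)>0$, applying Cauchy–Schwarz to $\sum_sw_s\langle X,X\Lambda_s-R_sX\rangle\ge\gamma(w)$ gives
$$\frac1{\Delta(\Lambda)}\le\frac{\sum_sw_s^2\sigma_s^2}{\gamma(w)^2}.$$
Thus the first term is at most the variance-to-gap ratio that governs weighted kernel PCA, for every choice of weights. The second term is the price of giving up separation. Accurate recovery in the worst case is possible exactly when $\Delta\gg\sqrt S$.

### 4.2 Exact risk for generic residuals

**Assumption 1.** The parameters $S,d,\Lambda_s,\sigma_s$ are fixed, $N\to\infty$, and $Z$ is uniformly distributed. In an orthonormal basis of $Z^\perp$, the residuals are orthogonally invariant and independent of one another, of $Z$ and of the noise. Their norms are bounded by a constant, and their spectral distributions converge in probability to laws $\rho_s$.

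**The optimal transform.** Let $\mu_s$ be the limiting spectral law of $K_s$. Its Stieltjes transform $m_s(\zeta)=\int(x-\zeta)^{-1}d\mu_s(x)$ extends continuously from the upper half-plane to the real line. Put $\omega_s(\zeta)=\zeta+\sigma_s^2m_s(\zeta)$ and
$$A_s(x)=\sigma_s^{-2}\big(\Lambda_s-\omega_s(x)I\big)\big(\Lambda_s-\overline{\omega_s(x)}I\big).\tag{4.1}$$
This matrix is real and positive semidefinite.

**The limiting risk.** For a $d\times d$ matrix $T\succeq0$, let
$$\Phi_s(T)=\Big(\int(A_s+T)^{-1}d\mu_s\Big)^{-1}-T-I .$$
Start from $\Gamma_s^{(0)}=\int A_s\,d\mu_s-I$ and iterate
$$\Gamma_s^{(n+1)}=\Phi_s\Big(\sum_{s'\ne s}\Gamma_{s'}^{(n)}\Big).\tag{4.2}$$
The iterates decrease to the largest positive semidefinite fixed point $\Gamma^\star$. Define
$$\ell_\star={\rm tr}\Big[\Big(I+\sum_s\Gamma_s^\star\Big)^{-1}\Big].$$

**Theorem 2 (Exact limiting risk).** *Suppose that Assumption 1 holds.*

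*(a) For every $\eta>0$, Algorithm 2 with the transforms (4.1) satisfies*
$$\ell(\widehat V_\eta)\le\ell_\star+o_P(1),\qquad \dim\widehat V_\eta\le(d^2\eta+o_P(1))N .$$

*(b) For every $\varepsilon>0$ there is $\delta>0$ such that every estimator $V$ with $\dim V\le\delta N$ satisfies $\liminf_N\mathbb E\,\ell(V)\ge\ell_\star-\varepsilon$.*

**The recovery threshold.** Call the signal *buried* if
$$\sigma_s^2\int(\theta-t)^{-2}d\rho_s(t)>1$$
for every $s$ and every eigenvalue $\theta$ of $\Lambda_s$. This holds, for example, when each $\rho_s$ has a density bounded below near each such $\theta$. In the buried case $A_s(x)$ is invertible for all $x$ (Lemma 4). Define a linear map on $S$-tuples of symmetric $d\times d$ matrices by
$$(\mathcal C\Gamma)_s=C_s\Big(\sum_{s'\ne s}\Gamma_{s'}\Big),\qquad C_s(T)=\int(A_s^{-1}-I)\,T\,(A_s^{-1}-I)\,d\mu_s .$$
For $d=1$, also put $\iota_s=1-\big(\int A_s^{-2}d\mu_s\big)^{-1}$.

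**Theorem 3 (Sharp threshold and embedding dimension).** *Suppose that Assumption 1 holds and the signal is buried.*

*(a) We have $\ell_\star<d$ if and only if $\mathcal C$ has spectral radius greater than $1$. For $d=1$, the condition is $\sum_s\iota_s>1$.*

*(b) If $1$ is not an eigenvalue of $\mathcal C$, then for every sufficiently small fixed $\eta$, $\dim\widehat V_\eta\le Sd^3$ with probability tending to one.*

*(c) If $d=1$ and $\sum_s\iota_s>1$, the bottom eigenvector $\hat z$ of $L$ satisfies $\langle\hat z,Z\rangle^2\to1-\ell_\star$ in probability.*

In rank one, each view therefore contributes an amount of information $\iota_s\in[0,1)$. Recovery begins when the total passes $1$.

## 5 A Solvable Example

Let $d=1$ and $\Lambda_s=\theta_s$. Let $R_s$ be $\sqrt{a_s}$ times a GOE matrix on $Z^\perp$, and scale the view so that $\sigma_s^2=1-a_s$. To meet Assumption 1, condition this GOE matrix on having norm at most $3$, an event of probability tending to one. The signal is buried when $|\theta_s|<1+a_s$.

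**Optimal aggregation is quadratic.** On the bulk $[-2,2]$,
$$A_s(x)=\frac{a_sx^2-\theta_s(1+a_s)x+\theta_s^2+(1-a_s)^2}{1-a_s}.\tag{5.1}$$
A buried signal can be estimated with positive overlap exactly when
$$\sum_s\Big(a_s^2+\theta_s^2\,\frac{1-a_s}{1+a_s}\Big)>1.\tag{5.2}$$

**Recovery from invariance alone.** Take $\theta_s=0$ and $a_s=a$. Then $\mathbb E[K_s\mid Z]=0$, so the mean of a view says nothing about $Z$. Nevertheless,
$$\ell_\star=\frac{1-a}{a(aS-1)}\quad\text{if }Sa^2>1,\qquad \ell_\star=1\quad\text{otherwise}.\tag{5.3}$$
Weighted kernel PCA has limiting overlap zero here, even with data-dependent weights. So does averaging the leading projectors. For $S=4$ and $a=0.9$, the optimal squared overlap is $1-\ell_\star\approx0.957$.

## 6 Discussion

**Downstream prediction.** The proof of the end-to-end bound of Zhang, Rácz and Liu conditions on $\widehat Z$ and uses only its subspace error. Under their supervised assumptions, Theorem 1(a) can therefore supply the pretraining term with no separation condition.

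**View weighting.** If $d=1$ and $R_s=0$, then $A_s(x)=1+(\theta_s^2-\theta_sx)/\sigma_s^2$ on the bulk. This recovers their signal-adjusted inverse-variance weights. Formula (5.1) shows how residuals bend the optimal rule away from linearity.

**Limitations and future directions.** We treat the Gaussian noise model (3.1), and our results do not cover nonlinear kernels with finitely many features. Theorem 1 determines the worst-case rate but not its constant. Algorithm 2 uses population parameters, and for $d>1$ it may return more than $d$ coordinates. We do not know whether $d$ coordinates always suffice to attain $\ell_\star$.

## A Proofs

We use three published results.

**(F1)** [Pisier, 1978; Haagerup, 1985]. If a linear map $\mathcal T$ from $\mathbb R^{N\times d}$ to a Hilbert space satisfies $\|\mathcal TX\|\le B\|X\|_{\rm op}$, then
$$\sum_k\|\mathcal TX_k\|^2\le2B^2\Big(\Big\|\sum_kX_k^\top X_k\Big\|_{\rm op}+\Big\|\sum_kX_kX_k^\top\Big\|_{\rm op}\Big).$$
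This is the little noncommutative Grothendieck inequality. The factor $2$ pays for complexification.

**(F2)** [Pastur, 1972; Biane, 1997]. If $R$ has limiting spectral law $\rho$ and $W$ is an independent GOE matrix, then $R+\sigma W$ has a limiting law with Stieltjes transform $m(\zeta)=\int(t-\zeta-\sigma^2m(\zeta))^{-1}d\rho(t)$. The function $m$ is bounded and continuous on the closed upper half-plane.

**(F3)** [Schultz, 2005]. Independent GOE matrices converge strongly to free semicircular variables. In particular, for continuous symmetric-matrix-valued $B_s$, the least eigenvalue of $\sum_sB_s[W_s]$ converges to the bottom of the spectrum of its free limit.

### A.1 Proof of Theorem 1(a) (upper bound)

**Step 1: Two noise bounds.** For $\Lambda'\in\mathcal G$, define $DX=(D_sX)_s$ by $D_sX=(K_s^{\rm sig}X-X\Lambda'_s)/\sigma_s$. Let $\mathcal TX$ be the orthogonal projection of $(W_sX)_s$ onto the range of $D$.

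Fix a unit vector $Y$ in that range and a matrix $X$ with $\|X\|_{\rm op}\le1$. Then $\sum_s\langle Y_s,W_sX\rangle$ is centered Gaussian with variance at most $(2/N)\sum_s\|Y_sX^\top\|_F^2\le2/N$. Both sets of test points have $1/4$-nets of size at most $9^{Nd}$ in their own norms. A union bound over these nets and $\mathcal G$ shows that, with probability at least $1-e^{-N}$,
$$\|\mathcal TX\|\le C\sqrt d\,\|X\|_{\rm op}\quad\text{for all }X\text{ and all }\Lambda'\in\mathcal G .$$
By (F1), every feasible family then satisfies $\sum_k\|\mathcal TX_k\|^2\le Cd$.

For a unit vector $v$, the sum $\sum_s\|W_sv\|^2$ is a weighted chi-square variable with $SN$ weights, each at most $2/N$. Bernstein's inequality and a net give, with probability at least $1-e^{-N}$,
$$\Big\|\sum_sW_s^2-S(1+1/N)I\Big\|_{\rm op}\le C\sqrt S .$$

**Step 2: The basic inequality.** The objective equals
$$\alpha^2+2\sum_k\langle DX_k,\mathcal TX_k\rangle+\Big\langle\Pi,\sum_sW_s^2\Big\rangle,\qquad \alpha^2=\sum_k\|DX_k\|^2 .$$
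The middle term has absolute value at most $C\sqrt d\,\alpha$. The feasible point $(\Lambda^\circ,\{Z\})$ has $\alpha^2\le d$. Since ${\rm tr}\,\Pi={\rm tr}\,P$, comparison with this point shows that the minimizer satisfies
$$\alpha^2\le Cd+C\sqrt S\,\|\Pi-P\|_*,$$
where $\|\cdot\|_*$ is the nuclear norm.

Let $e={\rm tr}(P^\perp\Pi)\le d$. Because $\sigma_sP^\perp D_sX=R_sP^\perp X-P^\perp X\Lambda_s'$, we have $\alpha^2\ge\Delta e$. The blocks $P-P\Pi P$ and $P^\perp\Pi P^\perp$ are positive semidefinite with trace $e$. Also
$$\|P\Pi P^\perp\|_*\le\|P\Pi^{1/2}\|_F\|\Pi^{1/2}P^\perp\|_F\le\sqrt{de}.$$
Hence $\|\Pi-P\|_*\le4\sqrt{de}$ and $\Delta e\le Cd+C\sqrt{Sde}$. It follows that $e\le Cd(1/\Delta+S/\Delta^2)$.

**Step 3: Rounding.** Since $\|\Pi\|_F^2\le d$, we have $\|\Pi-P\|_F^2\le2e$. The matrix $\widehat Z\widehat Z^\top$ is a closest rank-$d$ projector to $\Pi$. Therefore
$$\|\sin\Theta(\widehat Z,Z)\|_F^2=\tfrac12\|\widehat Z\widehat Z^\top-P\|_F^2\le4e.\qquad\square$$

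### A.2 Proof of Theorem 2 (exact risk)

We first show that the spectral measure of $L$ at $Z$ has a limiting atom of mass $d-\ell_\star$ at zero. We then show that $LZ$ is determined by the score of the posterior, which makes the rest of $Z$ unpredictable.

All moments of $\|K_s\|_{\rm op}$ are bounded, so the limits in probability below also hold in $L^2$. We write ${\rm Tr}$ for the trace of an operator on $\mathbb R^{N\times d}$. When treating one view, we drop its index, let $K'$ be the compression of $K$ to $Z^\perp$, and put $b=P^\perp KZ$. Given $Z$, the columns of $b$ are independent $N(0,\sigma^2P^\perp/N)$ vectors, independent of $(R,K')$.

**Lemma 4 (Signal profile).** *The matrix-valued measure $\sum_iZ^\top u_iu_i^\top Z\,\delta_{\lambda_i}$ converges weakly in probability to a measure $\nu$ of total mass $I$, and $A\,d\nu=I\,d\mu$. In particular, $\int A^{-1}d\mu\preceq I$. If the signal is buried, then $A(x)\succ0$ for all $x$ and $\int A^{-1}d\mu=I$.*

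*Proof.* The Schur complement formula gives
$$Z^\top(K-\zeta)^{-1}Z=\big(Z^\top KZ-\zeta-b^\top(K'-\zeta)^{-1}b\big)^{-1}\to(\Lambda-\omega(\zeta))^{-1}.$$
Thus $\nu$ exists and is diagonal in an eigenbasis of $\Lambda$. For an eigenvalue $\theta$ and $\zeta=x+iy$,
$$|\theta-\omega(\zeta)|^2\,{\rm Im}\,\frac1{\theta-\omega(\zeta)}=y+\sigma^2\,{\rm Im}\,m(\zeta).$$
Let $y\downarrow0$. Stieltjes inversion and the continuity of $\omega$ give $A\,d\nu=I\,d\mu$.

Taking imaginary parts in (F2) shows that $\sigma^2\int|t-\omega(\zeta)|^{-2}d\rho(t)<1$. If $\omega(x)=\theta$ for some real $x$, Fatou's lemma then shows that the signal is not buried. $\square$

Lemma 4 gives $\Phi_s(0)\succeq0$. We will use the variational formula
$$a^\top\Phi_s(T)a=\inf_{f\in L^2(\mu_s;\mathbb R^d):\,\int f\,d\mu_s=a}\ \int\big[f^\top A_sf+(f-a)^\top T(f-a)\big]d\mu_s-|a|^2.\tag{A.1}$$
Cauchy–Schwarz bounds the right side below by the left. Functions of the form $(A_s+T+\varepsilon I)^{-1}a'$ approach equality as $\varepsilon\downarrow0$.

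By (A.1), $\Phi_s$ is increasing, concave, continuous along decreasing sequences, and at most $\Gamma_s^{(0)}$. This proves the stated convergence of (4.2). It also shows that $\Gamma^\star$ dominates every positive semidefinite tuple satisfying $\Gamma_s\preceq\Phi_s(\sum_{s'\ne s}\Gamma_{s'})$ for all $s$.

**The limit operator.** Choose an orthonormal basis $\{1\}\cup\{e_{s,j}\}_j$ of $L^2(\mu_s)$. A *word* is a finite string of letters $(s,j)$ in which adjacent letters belong to different views. Consider square-summable families $v=(v_w)$ of vectors in $\mathbb R^d$ indexed by words. For each $w$ not beginning with view $s$, put
$$f_{s,w}=v_w+\sum_jv_{(s,j)w}\,e_{s,j}.$$
For fixed $s$, these functions represent $v$ isometrically. Let $A_s$ act on $v$ by multiplying each of them. This is the usual free product representation. Define $\mathbb L=\sum_sA_s-(S-1)I$. Let $\mu_L$ be the sum of its spectral measures at the $d$ basis vectors of the empty word.

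**Lemma 5.** *We have $\mathbb L\succeq0$ and $\int x^{-1}d\mu_L(x)=\ell_\star$.*

*Proof.* Each nonempty word fails to begin with exactly $S-1$ of the views. Hence
$$\langle v,\mathbb Lv\rangle=|v_\emptyset|^2+\sum_{s,w}\Big[\int f_{s,w}^\top A_sf_{s,w}\,d\mu_s-|v_w|^2\Big],\tag{A.2}$$
where $w$ does not begin with $s$. Every bracket is nonnegative because $\Phi_s(0)\succeq0$.

Fix $v_\emptyset=a$ and take the infimum over finitely supported $v$ on words of length at most $n$. For a word of length $n$, the bracket equals $v_w^\top\Gamma_s^{(0)}v_w$. By (A.1), eliminating those words replaces each bracket at length $n-1$ by $v_w^\top\Gamma_s^{(1)}v_w$. Continuing to the empty word gives $a^\top(I+\sum_s\Gamma_s^{(n)})a$. By density, the infimum over all $v$ with $v_\emptyset=a$ is $a^\top(I+\sum_s\Gamma_s^\star)a$.

For $\mathbb L+\varepsilon I$, the corresponding infimum is $a^\top M_\varepsilon^{-1}a$, where $M_\varepsilon$ is the empty-word block of $(\mathbb L+\varepsilon I)^{-1}$. Thus $M_\varepsilon\to(I+\sum_s\Gamma_s^\star)^{-1}$ as $\varepsilon\downarrow0$. Take traces. $\square$

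**Lemma 6 (An atom at zero).** *The eigenvalue counting measure of $L$, divided by $N$, converges to $\mu_L$. The spectral measure of $L$ at $Z$ converges to*
$$\nu_L=(d-\ell_\star)\,\delta_0+x^{-1}\mu_L(dx).$$

*Proof.* Consider a product $F=f_1(K_{s_1})\cdots f_k(K_{s_k})$ with continuous scalar $f_j$, $\int f_j\,d\mu_{s_j}=0$ and $s_j\ne s_{j+1}$. We call it a *centered product*. We claim that
$$N^{-1}{\rm tr}\,F\to0,\qquad Z^\top FZ\to\varphi(F):=\int f_1\,d\nu_{s_1}\cdots\int f_k\,d\nu_{s_k}.\tag{A.3}$$

Diagonalize $K_s=U_sE_sU_s^\top$ and condition on $Z$, $E_s$ and $U_s^\top Z$. The $U_s$ are then independent and uniform subject to these constraints. After finitely many further relations $U_sy=x$ are revealed, $U_s$ remains uniform between the orthogonal complements of the revealed spans.

Call a vector *fresh* if, up to $o_P(1)$, it is a bounded multiple of a unit vector that is uniform in a subspace of bounded codimension, given all earlier information. A fresh vector is asymptotically orthogonal to every earlier subspace of bounded dimension.

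Suppose that $v$ is fresh and that the step producing it did not use $U_s$. Let $\int f\,d\mu_s=0$. Then $g=U_s^\top v$ is fresh. The vector $f(E_s)g$ is asymptotically orthogonal to the earlier revealed span. It is also asymptotically orthogonal to the newly revealed direction, since $N^{-1}{\rm tr}f(E_s)\to0$. Hence $f(K_s)v=U_sf(E_s)g$ is fresh.

Apply this repeatedly, starting from an independent uniform unit vector $v$. We obtain $v^\top Fv\to0$, which gives the first limit in (A.3). Next start from $P^\perp f_k(K_{s_k})Za$, which is fresh for each fixed $a\in\mathbb R^d$. We obtain
$$Z^\top f_1(K_{s_1})\cdots f_{k-1}(K_{s_{k-1}})P^\perp f_k(K_{s_k})Z\to0 .$$
The second limit follows by induction on $k$. The first limit identifies the eigenvalue distribution of $L$, because centered products also have zero empty-word block in the free product.

Let $F'$ be the identity, with $\varphi(I)=I_d$, or a centered product not beginning with view $s$. By (A.3) and Lemma 4, for continuous scalar $g$,
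$$(A_s[K_s]Z)^\top g(K_s)F'Z\to\Big(\int gA_s\,d\nu_s\Big)\varphi(F')=\Big(\int g\,d\mu_s\Big)\varphi(F').$$
Use this to compute $(LZ)^\top FZ$ for a centered product $F$. Each of the $S-1$ views $s\ne s_1$ contributes $\varphi(F)$, and these contributions cancel the term $-(S-1)I$ of $L$. View $s_1$ contributes zero because $f_1$ is centered. Thus $(LZ)^\top FZ\to0$. Similarly, $(LZ)^\top Z\to I$.

Every polynomial $p(L)$ is a sum of maps $X\mapsto FXB$, where $B$ is a fixed matrix and $F$ is a centered product or the identity. Therefore
$$\langle Z,Lp(L)Z\rangle-N^{-1}{\rm Tr}\,p(L)\to0 .$$
So $\nu_L$ exists and satisfies $x\,\nu_L(dx)=\mu_L(dx)$. Its total mass is $d$, and Lemma 5 gives the mass at zero. $\square$

**Lemma 7 (Conditional mean of the residual).** *Let $\xi(x)=x+2\sigma^2\,{\rm Re}\,m(x)$. On $Z^\perp$,*
$$N^{-1}\,\mathbb E\big\|\mathbb E[R\mid K',Z]-\xi(K')\big\|_F^2\to0 .$$

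*Proof.* Condition on $Z$ and write $K'=R+\sigma W$ on $Z^\perp$. In this proof, $\lambda_i$ are the eigenvalues of $K'$ and $W_{ij}$ are the entries of $W$ in its eigenbasis. The spectrum is almost surely simple, so orthogonal invariance makes $\mathbb E[W\mid K']$ diagonal in this basis. With $h=-2\sigma\,{\rm Re}\,m$, Jensen's inequality reduces the lemma to
$$N^{-1}\,\mathbb E\sum_i\big(W_{ii}-h(\lambda_i)\big)^2\to0.\tag{A.4}$$

Let $G=(K'-x-iy)^{-1}$ and $\tau=N^{-1}{\rm tr}$, and evaluate $m$ at $x+iy$. Gaussian integration by parts and $\tau(G)\to m$ give $\mathbb E\,\tau(WG)\to-\sigma m^2$ and
$$\mathbb E\,\tau(WGW\bar G)=|m|^2-2\sigma\,({\rm Re}\,m)\,\mathbb E\,\tau(WG\bar G)+o(1).$$
Since $G\bar G={\rm Im}\,G/y$, the right side tends to $|m|^2+4\sigma^2({\rm Re}\,m)^2\,{\rm Im}\,m/y$.

By Stieltjes inversion, the first limit says that $N^{-1}\mathbb E\sum_iW_{ii}\delta_{\lambda_i}\to h\,d\mu$. To use the second, compute by residues that
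$$\frac y\pi\int\tau(WGW\bar G)\,dx=\frac1N\sum_{i,j}\frac{4y^2\,W_{ij}^2}{(\lambda_i-\lambda_j)^2+4y^2}\ge\frac1N\sum_iW_{ii}^2 .$$
Take expectations, let $N\to\infty$, and then let $y\downarrow0$. Since $|m|\le C/(1+|x|)$, dominated convergence gives $\limsup N^{-1}\mathbb E\sum_iW_{ii}^2\le\int h^2d\mu$. Expanding the square proves (A.4). $\square$

**Lemma 8 (Posterior integration by parts).** *Uniformly over data-dependent operators $H$ on $\mathbb R^{N\times d}$ with $\|H\|_{\rm op}\le1$,*
$$\mathbb E\langle LZ,HZ\rangle=N^{-1}\,\mathbb E\,{\rm Tr}(P^\perp H)+o(1).$$

*Proof.* Let $p_s(K_s\mid Z)$ be the likelihood of view $s$. Put $J_s=N^{-1}P^\perp\nabla_Z\log p_s$ and $J=\sum_sJ_s$.

On the Stiefel manifold, the vector field $Z\mapsto P^\perp HZ$ has divergence ${\rm Tr}(P^\perp H)-(N-d)\langle Z,HZ\rangle$. To check this, differentiate along an orthonormal basis of the directions $U$ with $Z^\top U=0$. The directions that rotate $Z$ within its span contribute zero. Integration by parts against the posterior now gives
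$$\mathbb E\big\langle(1-d/N)Z-J,\,HZ\big\rangle=N^{-1}\,\mathbb E\,{\rm Tr}(P^\perp H).\tag{A.5}$$
Since $LZ=Z+\sum_s(A_s[K_s]Z-Z)$, it suffices to prove that
$$Y_s:=J_s-Z+A_s[K_s]Z\to0\quad\text{in }L^2 .$$

Fix a view. Rotate $(Z,R)$ with generator $UZ^\top-ZU^\top$, where $Z^\top U=0$. The derivative of the exponent $-N\|K-K^{\rm sig}\|_F^2/(4\sigma^2)$ is $N\sigma^{-2}\langle U,b\Lambda-Rb\rangle$. Hence
$$J_s=\sigma^{-2}\big(b\Lambda-\mathbb E[R\mid K',Z]\,b\big).$$

By Lemma 7 and the independence of $b$, we may replace the conditional mean by a polynomial in $K'$, with arbitrarily small limiting $L^2$ error. Expand $K'=(I-P)K(I-P)$ and use the convergence of each $Z^\top K^jZ$. Approximating $A$ by polynomials as well, we find for every $\varepsilon>0$ a fixed matrix-valued polynomial $\psi$ such that
$$\limsup_N\mathbb E\|Y_s-\psi[K]Z\|_F^2\le\varepsilon^2.$$

Apply (A.5) to this view alone with $H=\psi[K]$. It gives $\mathbb E\langle Z-J_s,\psi[K]Z\rangle\to\int{\rm tr}\,\psi\,d\mu$. By Lemma 4, $\mathbb E\langle A[K]Z,\psi[K]Z\rangle$ has the same limit. Thus $\mathbb E\langle Y_s,\psi[K]Z\rangle\to0$, and so $\limsup_N\mathbb E\|Y_s\|_F^2\le\varepsilon^2$. $\square$

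**Completion of the proof.** For (a), the columns of $\mathbf 1_{\{L\le\eta\}}Z$ lie in $\widehat V_\eta$. Lemma 6 gives
$$\ell(\widehat V_\eta)\le\|\mathbf 1_{\{L>\eta\}}Z\|_F^2\le\ell_\star+o_P(1).$$
The dimension bound follows from $\mu_L([0,\eta])\le\eta d$, since each eigenvector has $d$ columns.

For (b), let $Q=\mathbf 1_{\{|L|\le\eta\}}$ and $H=g(L)P_V$, where $g(x)=x^{-1}\mathbf 1_{\{|x|>\eta\}}$. This operator has norm at most $1/\eta$ and rank at most $d\delta N$. Lemma 8 gives
$$\mathbb E\langle Z-QZ,P_VZ\rangle\le d\delta/\eta+o(1).$$
Using $2\langle QZ,P_VZ\rangle\le\|QZ\|_F^2+\|P_VZ\|_F^2$, we obtain
$$\limsup_N\mathbb E\|P_VZ\|_F^2\le\nu_L([0,\eta])+2d\delta/\eta .$$
The first term tends to $d-\ell_\star$ as $\eta\downarrow0$. Choose $\eta$ small, and then $\delta$. $\square$

### A.3 Proof of Theorem 3 (threshold and dimension)

**Part (a).** Fix $T\succeq0$ and $a\in\mathbb R^d$. The function $t\mapsto a^\top\Phi_s(tT)a$ is nonnegative, concave, bounded and analytic on $[0,\infty)$. Since $\int A_s^{-1}d\mu_s=I$, it vanishes at zero, with derivative $a^\top C_s(T)a$.

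If that derivative is positive, the function lies strictly below its tangent for $t>0$. Otherwise it would be linear on an interval, hence linear everywhere and unbounded. Also, $\Phi_s(tT)$ vanishes on the kernel of $C_s(T)$. Compactness of the unit sphere in the range of $C_s(T)$ therefore gives some $\delta>0$ with
$$\Phi_s(T)\preceq(1-\delta)C_s(T),\qquad \Phi_s(tT)\succeq(1-o(1))\,t\,C_s(T)\quad(t\downarrow0).$$

If $\Gamma^\star\ne0$, the first inequality yields $\Gamma^\star\preceq(1-\delta)\,\mathcal C\Gamma^\star$. As $\mathcal C$ preserves positivity, its spectral radius $\varrho$ exceeds $1$.

Conversely, let $\varrho>1$. The Perron–Frobenius theorem for cones gives a nonzero $\Gamma\succeq0$ with $\mathcal C\Gamma=\varrho\Gamma$. For small $t$, the second inequality yields $t\Gamma_s\preceq\Phi_s(t\sum_{s'\ne s}\Gamma_{s'})$. Hence $\Gamma^\star\succeq t\Gamma\ne0$.

For $d=1$, put $\chi_s=C_s(1)$, so that $\iota_s=\chi_s/(1+\chi_s)$. A number $\lambda>0$ is an eigenvalue of $\mathcal C$ exactly when $\sum_s\chi_s/(\lambda+\chi_s)=1$. Thus $\varrho>1$ exactly when $\sum_s\iota_s>1$, and in that case $1$ is not an eigenvalue.

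For the remaining parts we need a spectral gap.

**Lemma 9.** *Suppose that the signal is buried and $1$ is not an eigenvalue of $\mathcal C$. Let $M_s$ be independent orthogonally invariant symmetric matrices with limiting spectral laws. Assume that, with probability tending to one, their spectra lie in a fixed compact interval. Let $B_s$ be continuous and positive definite on that interval, with the same distribution under the limiting law of $M_s$ as $A_s$ has under $\mu_s$. Then for some $\eta_0>0$, with probability tending to one,*
$$\sum_sB_s[M_s]-(S-1)I\succeq\eta_0I .$$

*Proof.* Choose $c>0$ with $B_s\succeq cI$. Couple $M_s$ to a GOE matrix $\widetilde W_s$ with the same eigenvectors in the same order, independently across views. The ordered eigenvalues of the two matrices are asymptotically related by the increasing map between their limiting laws.

Fix $\varepsilon<c/2$. Remove small neighborhoods of $\pm2$ and of the finitely many large jumps of this map. We obtain a continuous approximation $h$ to the map and a continuous cutoff $\phi\in[0,1]$, equal to $1$ on a set of semicircle measure at least $1-\varepsilon$, such that with probability tending to one
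$$\big\|B_s(\lambda_i(M_s))-B_s(h(\lambda_i(\widetilde W_s)))\big\|_{\rm op}\le\varepsilon\quad\text{whenever }\phi(\lambda_i(\widetilde W_s))>0 .$$
Put $A_s^\varepsilon=\phi\,(B_s\circ h)+(1-\phi)cI-\varepsilon I$. Then $B_s[M_s]\succeq A_s^\varepsilon[\widetilde W_s]$. The functions $A_s^\varepsilon$ are uniformly bounded and at least $cI/2$. As $\varepsilon\downarrow0$, their distributions under the semicircle law converge to that of $A_s$ under $\mu_s$.

By (F3), it suffices to show that the corresponding free operator $\mathbb L^\varepsilon$ has strictly positive spectrum for some $\varepsilon$. If not, there are unit vectors $v=v^\varepsilon$ with $\langle v,\mathbb L^\varepsilon v\rangle\le\varepsilon$. Write $r=(A_s^\varepsilon)^{-1}$ and integrate against the semicircle law. Each bracket in (A.2) equals
$$\int(f_{s,w}-rv_w)^\top A_s^\varepsilon(f_{s,w}-rv_w)+v_w^\top\Big(I-\int r\Big)v_w ,$$
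and $\int r\to I$. Hence $v_\emptyset\to0$ and $\sum_{s,w}\int|f_{s,w}-rv_w|^2\to0$.

Let $\Gamma_s$ be the sum of $v_wv_w^\top$ over words beginning with view $s$. Then
$$\Gamma_s=\sum_w\int(f_{s,w}-v_w)(f_{s,w}-v_w)^\top=(\mathcal C\Gamma)_s+o(1),\qquad \sum_s{\rm tr}\,\Gamma_s\to1 .$$
A subsequential limit is a nonzero fixed point of $\mathcal C$, a contradiction. $\square$

**Part (b).** Condition as in Lemma 6. We may generate $U_s$ as $O_sU_s'$, where $U_s'$ is an independent Haar matrix and $O_s$ is a product of at most $d$ reflections that enforces the prescribed value of $U_s^\top Z$. Apply Lemma 9 with $M_s=U_s'E_sU_s'^\top$ and $B_s=A_s$.

The resulting operator has the same quadratic form as $L$ on matrices whose columns are fixed by every $O_s$. These matrices form a subspace of codimension at most $Sd^2$. Thus $L$ has at most $Sd^2$ eigenvalues below $\eta_0$, which proves (b).

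**Part (c).** Let $M_s$ be the compression of $A_s(K_s)$ to $Z^\perp$, and let $B_s(x)=x$. Given $Z$, these matrices are independent and orthogonally invariant. Interlacing and Lemma 4 verify the other hypotheses of Lemma 9. Hence $L$ has at most one eigenvalue below $\eta_0$.

It follows that $\mu_L$ has no mass below $\eta_0$. By Lemma 6, the only mass of $\nu_L$ there is the atom $1-\ell_\star>0$. The bottom eigenvector must carry it. $\square$

### A.4 The example and the proof of Theorem 1(b)

**Formulas (5.1) and (5.2).** Here $\mu$ is the standard semicircle law. On $[-2,2]$ we have ${\rm Re}\,m=-x/2$ and $|m|=1$, which gives (5.1).

For $|\theta|\le2\sqrt a$, the integral in the definition of a buried signal is infinite. Otherwise write $|\theta|=y+a/y$ with $y>\sqrt a$. The integral is then $1/(y^2-a)$. So the signal is buried exactly when $|\theta|<1+a$.

The orthonormal polynomials $q_n$ of $\mu$ satisfy $\sum_nq_n(x)u^n=(1-xu+u^2)^{-1}$. Substituting $\zeta=u+1/u$ and $m=-u$ in the resolvent limit of Lemma 4 gives
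$$\sum_nu^n\int q_n\,d\nu=\frac1{1-\theta u+au^2}.$$
In the buried case, Parseval's identity yields
$$\int A^{-2}d\mu=\frac{1+a}{(1-a)\{(1+a)^2-\theta^2\}}.$$
Hence $\iota=a^2+\theta^2(1-a)/(1+a)$, which proves (5.2).

**Formula (5.3).** Let $\theta=0$ and $a>0$. Parametrize $t\ge0$ by $t=(a-u)(1-au)/\{u(1-a)\}$ with $0<u\le a$. The semicircle Stieltjes transform gives
$$M(t):=\int\frac{d\mu}{A+t}=\frac{(1-a)u}{a(1-u)},\qquad \frac1{M(t)}-1=\frac{a-u}{u(1-a)} .$$
For identical views, the fixed point equation for $t=(S-1)\Gamma_s$ is $St=(S-1)(1/M(t)-1)$, and $\ell_\star=M(t)$. Its solutions are $u=a$ and, when $Sa^2>1$, $u=1/(aS)$. The largest fixed point gives (5.3).

**Failure of linear aggregation.** Drop the conditioning on the residual norms, which has a vanishing effect. For every $w$ with $\|w\|_2=1$, the matrix $\sum_sw_sK_s$ has the law of a single view, whose measure $\nu$ has a density on $[-2,2]$. For continuous $g$, both $Z^\top g(\sum_sw_sK_s)Z$ and $N^{-1}{\rm tr}\,g(\sum_sw_sK_s)$ are equicontinuous in $w$ when the $\|K_s\|_{\rm op}$ are bounded. Their convergence is therefore uniform in $w$. Taking $g$ to be a cutoff near the upper edge shows that the top $o(N)$ eigenvectors have vanishing overlap with $Z$, uniformly in $w$.

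In particular, the leading projectors $\widehat P_s$ of the individual views satisfy $\widehat P_sZ\to0$. The top eigenvalue of $\sum_s\widehat P_s$ is at least $1$, so its top eigenvector also has vanishing overlap.

**Proof of Theorem 1(b).** Since $\Gamma^\star\preceq\Gamma^{(0)}$, Theorem 2(b) bounds the limiting Bayes risk below by ${\rm tr}[(I+\sum_s\Gamma_s^{(0)})^{-1}]$.

For $S=1$, take $R_1=0$ and $\Lambda_1=\sigma_1\sqrt\Delta\,I$. Then $\Delta(\Lambda)=\Delta$ and $\Gamma_1^{(0)}=\Delta I$. The resulting bound $d/(1+\Delta)$ suffices.

For $S\ge2$, take $\Lambda_s=0$ and $R_s=\sigma_s\sqrt\kappa\,W_s'$ with $\kappa=12\Delta/S$. Here the $W_s'$ are independent GOE matrices on $Z^\perp$, conditioned to have norm at most $3$. By (F3),
$$\lambda_{\min}\Big(\sum_sW_s'^2\Big)\to(\sqrt S-1)^2>S/12 .$$
Thus $\Delta(\Lambda)\ge\Delta$ with probability tending to one. Since the loss is bounded, the exceptional event does not affect the limiting lower bound.

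Rescaling a view does not change the distribution of $A_s$. Formula (5.1) with $a=\kappa/(1+\kappa)$ therefore gives $\Gamma_s^{(0)}=\kappa^2(1+\kappa)^{-1}I$. The limiting risk is at least
$$\frac d{1+144\Delta^2/(S+12\Delta)}\ge cd\min\Big\{1,\frac1\Delta+\frac S{\Delta^2}\Big\}.\qquad\square$$
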